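# How Far Wasserstein Robustness Can Improve Mixup Calibration: Sharp Limits for Blend-Invariant Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup can make a classifier both robust and underconfident. Hu, Jin, Mukherjee and Paschalidis observed that a gradient penalty derived from Wasserstein distributionally robust optimization (W-DRO) removes part of the resulting expected calibration error (ECE). We determine how much can be removed in a population model with $K$ balanced classes, cross-entropy loss and $\mathrm{Beta}(a,a)$ mixing. Here robustness means that predictions do not change when a second example is blended in with weight at most $\theta<1/2$. Training means that post-processing the output cannot lower the objective.

We study the infimum of clean ECE plus error rate over all distributions and all such predictors. For plain Mixup it is an explicit number, of order $\theta^{1+a}$ for fixed $K$. For exact W-DRO of any order and positive radius, it is $K\,[\Theta(N\log N)]^{-1/\theta}$ once $N\asymp K\theta^{-a}$ is large. For the gradient penalty it depends on the number of classes. With two classes, the penalty lowers the Mixup limit by at most a factor $e$. With three or more we find the exact limit, which is $\exp(-\Theta(\theta^{-1-a}))$ for fixed $K$ and small $\theta$. The extremal examples use purpose-built features. The lower bounds also cover trained networks with Lipschitz logits on bounded data, where we do not claim sharpness.

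## 1 Introduction

A deployed classifier should keep its predictions when inputs are mildly corrupted, and its confidence should match its accuracy. Mixup (Zhang et al., 2018) affects both goals. It can correct overconfidence (Thulasidasan et al., 2019), as Zhang et al. (2022) prove in high-dimensional Gaussian models. It also acts as label smoothing (Carratino et al., 2022) and can cause underconfidence (Wen et al., 2021). Bouniot et al. (2025) relate its miscalibration to the distance between the mixed points.

W-DRO replaces the training loss by its worst case over a Wasserstein ball. For small radii this is close to penalizing the input gradient of the loss (Gao et al., 2024). The DRO-Augment method of Hu et al. (2025) adds that penalty to Mixup. On CIFAR-10 it lowers the ECE of NoisyMix from 20.23% to 8.49%, with error rates near 4.3%. Overconfidence contributes at most the error rate to ECE, so most of the initial 20.23% is underconfidence. Hu et al. describe a trade-off between corruption robustness and calibration. Their theorem concerns excess risk, and leaves open how far the trade-off can be moved.

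The closest theory is that of Błasiok et al. (2023). They show that a predictor whose proper loss cannot be lowered by post-processing is calibrated on the training distribution. We adopt their notion of training, but our objectives are robust, our labels are mixed, and calibration is measured on clean data. Bhagoji et al. (2021) and García Trillos and García Trillos (2025) characterize optimal adversarial cross-entropy for hard labels. Morosini et al. (2026) bound ECE from above through margins, and Chiron et al. (2026) tune Lipschitz constants for calibration. We know of no earlier lower bound on the calibration error of robust Mixup.

Within the model of Section 2, this paper makes three contributions.

1. We find the exact trade-off for plain Mixup. Robustification cannot improve it when the radius times the Lipschitz constant of the predictor tends to zero.
2. We show that exact W-DRO can improve it from polynomial to exponential in $1/\theta$, with matching bounds when $K$ or $1/\theta$ is large. This improvement needs soft labels.
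3. We show that the gradient penalty gains at most a factor $e$ for two classes, and we find its exact limit for three or more.

## 2 Method

Let $(X,Y)\sim P$ on $\mathbb R^d\times[K]$, with $Y$ uniform, and let $(X',Y')$ be an independent copy. Draw $\lambda\sim\mathrm{Beta}(a,a)$ independently and put $T=\min(\lambda,1-\lambda)$. By symmetry, a Mixup sample can be written as
$$\tilde X=(1-T)X+TX',\qquad \tilde Y=(1-T)e_Y+Te_{Y'}.$$
A *predictor* is a Borel map $p$ from $\mathbb R^d$ to the interior $\Delta^\circ$ of the probability simplex $\Delta$. With $\ell(z,y)=-\sum_k y_k\log z_k$, we compare three objectives:
$$L(p)=\mathbb E\,\ell(p(\tilde X),\tilde Y),\qquad D_\rho(p)=\sup_{\|\delta\|_{L^r}\le\rho}\mathbb E\,\ell(p(\tilde X+\delta),\tilde Y),$$
$$R_\rho(p)=L(p)+\rho\big(\mathbb E\|\nabla_x\ell(p(\tilde X),\tilde Y)\|^q\big)^{1/q}.$$
The supremum is over random perturbations $\delta$. Thus $D_\rho$ is the W-DRO objective of order $r\in[1,\infty]$, with Euclidean cost and fixed labels. The DRO-Augment objective is $R_\rho$, with $q\in[1,\infty)$. For $R_\rho$ we take $p$ locally Lipschitz and read $\|\nabla F(x)\|$ as the slope $\limsup_{x'\to x}|F(x')-F(x)|/\|x'-x\|$.

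**Training.** A *head* is a Lipschitz map $g:\Delta\to\Delta^\circ$. For an objective $J$, a sequence $(p_n)$ is *$J$-trained* if
$$\limsup_n\Big[J(p_n)-\inf_gJ(g\circ p_n)\Big]\le0 .$$
The radius may depend on $n$. Every minimizing sequence over a model class closed under heads is $J$-trained.

**Robustness.** Fix $0<\theta<1/2$ and $\Lambda\ge1$. A map $p$ into $\Delta$ is *$(\theta,\Lambda)$-stable* if
$$p_k(\tilde X)\le\Lambda\,p_k(X)\quad\text{for all }k,\text{ almost surely on }\{T\le\theta\}.$$
The corruption is therefore an overlay of another example, with severity up to $\theta$. For $\Lambda=1$ the condition says $p(\tilde X)=p(X)$, and we call $p$ *$\theta$-invariant*.

Our examples fix a $\theta$-invariant feature map $\phi:\mathbb R^d\to\Delta$ and optimize the head. Every $g\circ\phi$ is then $\theta$-invariant. A claim about *nearly optimal heads* is a claim about all heads whose objective is within some positive tolerance of the infimum.

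## 3 Results

### 3.1 Metrics

We measure $\mathcal C(p)=\mathrm{ECE}(p)+\mathrm{err}(p)$ under the clean law $P$. Here ECE is the usual top-label error, with any binning or none. The error rate is included because the uniform predictor is perfectly stable and perfectly calibrated. Since ECE is at least accuracy minus mean confidence,
$$\mathcal C(p)\ge\mathbb E\big[1-\max_kp_k(X)\big],\tag{1}$$
with equality when $\mathrm{err}(p)=0$. The results involve
$$m=\Pr(T\le\theta),\quad b=\tfrac{K-1}{K}\,\mathbb E[T;T\le\theta],\quad \mu=m+\tfrac{1-m}{K},\quad \varepsilon_0=\frac b\mu,\quad N=\frac Km .$$
Up to constants depending on $a$, we have $m\asymp\theta^a$ and $b\asymp\theta^{1+a}$. Also $\varepsilon_0\le b/m\le\theta$.

### 3.2 Baseline and a First Example

**Theorem 3.1.** *Let $(p_n)$ be $(\theta,\Lambda)$-stable and $J$-trained.*

1. *If $J=L$, then $\liminf\mathcal C(p_n)\ge\varepsilon_0/\Lambda$. The same holds for $J=D_{\rho_n}$ or $R_{\rho_n}$ if $\rho_n\operatorname{Lip}(p_n)\to0$.*
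2. *If $K=2$ and $J=R_\rho$, with any $\rho$ and $q$, then $\liminf\mathcal C(p_n)\ge\varepsilon_0/(e\Lambda)$.*

The regime in part 1 includes bounded gradients with a vanishing radius, which is where the excess risk bound of Hu et al. tends to zero. Outside that regime, a nearest-prototype classifier with a reject option already does much better.

**Proposition 3.2.** *Let $X=e_Y\in\mathbb R^K$. Let $\phi(x)=e_k$ if $\|x-e_k\|\le\sqrt2\,\theta$, and let $\phi(x)=\mathbf 1/K$ elsewhere.*

1. *Every $L$-optimal head has zero error and $\mathrm{ECE}=\varepsilon_0$.*
2. *Suppose $\theta<1/4$ and $\varepsilon:=K(3K/4)^{-1/(2\theta)}\le1/(4K)$. For $r=\infty$ and $\rho=\sqrt2\,\theta$, every $D_\rho$-optimal head has zero error and $\mathrm{ECE}\le\varepsilon$.*

For $K=10$, $a=1$ and $\theta=0.1$, the ECE falls from 3.2% to below 0.05%. Lightly blended examples share the features of clean ones, and their soft labels pull the confidence down. The adversary moves these blends into the reject region, where they no longer affect the clean prediction.

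### 3.3 The Optimal Robustness–Calibration Trade-off

**Theorem 3.3 (exact W-DRO).** *There are $c,C,N_0>0$, depending only on $a$, such that the following hold for all $r\in[1,\infty]$ and $\rho>0$.*

1. *Every $(\theta,\Lambda)$-stable, $D_\rho$-trained sequence satisfies*
$$\liminf\mathcal C(p_n)\ge\Lambda^{-1}K\,(CN\log N)^{-1/\theta}.$$
2. *If $N\ge N_0$, there are a law $P$ with inputs in $\mathbb R^4$ and a Lipschitz $\theta$-invariant $\phi$ such that all nearly optimal heads have zero error and*
$$\mathrm{ECE}\le K\,(cN\log N)^{-1/\theta}.$$

**Remark 3.4.** Soft labels are essential. If a class is sampled from $\tilde Y$ before the adversary moves, the lower bound in part 1 can be replaced by $b/(2\Lambda)$, which is polynomial in $\theta$ (Appendix C.4).

For the gradient penalty, let $h_2$ be the binary entropy and define
$$\Psi(u)=b\log\frac{K-1}{u}+(m-b)\log\frac1{1-u}+\frac{K-1}{K}\,\mathbb E[h_2(T);T>\theta].$$
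This function is strictly convex, is minimized at $b/m$, and satisfies $\Psi(1-1/K)<\log K$. Let $\varepsilon_1$ be the smaller root of $\Psi=\log K$. Since $\varepsilon_1<1/2$, the last two terms of $\Psi(\varepsilon_1)$ sum to at most $\log2$. Hence
$$(K-1)K^{-1/b}\le\varepsilon_1\le(K-1)(K/2)^{-1/b}.$$

**Theorem 3.5 (gradient penalty).** *Let $K\ge3$, $\rho>0$ and $1\le q<\infty$.*

1. *Every $(\theta,\Lambda)$-stable, $R_\rho$-trained sequence satisfies $\liminf\mathcal C(p_n)\ge\Lambda^{-1}(K-1)K^{-1/b}$. If $\Lambda=1$, then $\liminf\mathcal C(p_n)\ge\varepsilon_1$.*
2. *For every $u\in(\varepsilon_1,1-1/K)$ and $\eta>0$, there are a law $P$ with inputs in $\mathbb R^4$ and a Lipschitz $\theta$-invariant $\phi$ such that all nearly optimal heads have zero error and $|\mathrm{ECE}-u|<\eta$.*

With three or more classes, suitable features thus let the penalty beat the limit of exact W-DRO for small $\theta$. Other features make it produce nearly the worst ECE that an error-free classifier can have.

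**Table 1.** Infimum of $\liminf\mathcal C(p_n)$ over balanced laws and $\theta$-invariant trained sequences, for fixed $a$.

| Objective | $\theta\to0$, $K$ fixed | $K\to\infty$, $\theta$ fixed |
|---|---|---|
| Mixup | $\Theta(\theta^{1+a})$ | tends to $\mathbb E[T\mid T\le\theta]$ |
| Mixup + penalty, $K=2$ | at least $\varepsilon_0/e\asymp\theta^{1+a}$ | not applicable |
| Mixup + exact W-DRO | $\theta^{(a+o(1))/\theta}$ | $\Theta\big(K^{1-1/\theta}(\log K)^{-1/\theta}\big)$ |
| Mixup + penalty, $K\ge3$ | $\exp(-\Theta(\theta^{-1-a}))$ | $\Theta(K^{1-1/b})$ |

Lipschitz networks are automatically stable, which gives the following consequence.

**Corollary 3.6.** *Suppose the inputs lie in a set of diameter at most 1, and $(p_n)$ is a trained sequence of softmax predictors with $G$-Lipschitz logits, $G\ge3$. With constants depending on $a$ and $K$, $\liminf\mathcal C(p_n)$ is at least:*

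- *$c\,G^{-1-a}$ for $L$, and for $R_\rho$ when $K=2$;*
- *$\exp(-C\sqrt{G\log G})$ for $D_\rho$;*
- *$\exp(-CG^{(1+a)/(2+a)})$ for $R_\rho$ when $K\ge3$.*

## 4 Conclusion and Discussion

For blend-invariant predictors that post-processing cannot improve, W-DRO can reduce the underconfidence of Mixup exponentially, but no radius removes it. The gradient penalty has a different limit from the objective it approximates. For small $\theta$, its limit is far higher with two classes and lower with three or more.

These results concern population objectives and overlay corruptions. They do not cover the CIFAR-C corruptions, and they do not rule out later recalibration on clean data. The extremal features show that the bounds are sharp, but we do not claim that trained networks learn such features. Whether Corollary 3.6 is sharp remains open.

## A Notations

We write $\mathbb E[W;E]=\mathbb E[W1_E]$ and $\log_+=\max(\log,0)$. With $0\log0=0$, the loss is nonnegative and lower semicontinuous on $\Delta\times\Delta$.

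The vector $v^i_\varepsilon$ has entry $1-\varepsilon$ at $i$ and $\varepsilon/(K-1)$ elsewhere. For $i\ne j$ and $\varepsilon<1/2$, the function
$$h(t)=\ell\big(v^i_\varepsilon,(1-t)e_i+te_j\big)$$
is increasing, and $e^{h(t)}\le(1-\varepsilon)^{-1}(K/\varepsilon)^t$.

A Lipschitz map from a subset of $\mathbb R^d$ into a compact convex set extends to a Lipschitz map of $\mathbb R^d$ into that set: extend each coordinate and then project.

## B Auxiliary Lemmas

**Lemma B.1 (Radó and Baker, 1987).** *Let real functions satisfy $f_1(\alpha)+f_2(\beta)=f_0(\alpha+\beta)$ on a nonempty connected open subset of $\mathbb R^2$. Then there are an additive $A:\mathbb R\to\mathbb R$ and constants $c',c''$ with $f_1=A+c'$ and $f_2=A+c''$ on the respective coordinate projections of that set.*

We also use the classical fact that an additive function bounded above on an interval is linear.

**Lemma B.2.** *There are $c_1,C_1>0$, depending only on $a$, such that $m\ge c_1\theta^a$ and, for $H\ge0$,*
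$$c_1\frac{me^H}{1+H}\le\mathbb E[e^{HT/\theta};T\le\theta]\le C_1\frac{me^H}{1+H}.$$

*Proof.* The density of $T$ is comparable to $t^{a-1}$. So $m\asymp\theta^a$, and the expectation is comparable to $\theta^a\int_0^1e^{Hs}s^{a-1}ds$. The integral over $[1/2,1]$ has order $e^H/(1+H)$, and the rest is $O(e^{H/2})$. ∎

**Lemma B.3.** *Let $Q$ take finitely many values in $\Delta$. Suppose $\liminf_n\mathbb E[\tilde Y_k;Q_n=z]\ge\mathbb E[\tilde Y_k;Q=z]$ for all $k$ and all these values $z$. Then, uniformly over heads,*
$$\mathbb E\,\ell(g(Q_n),\tilde Y)\ge(1-o(1))\,\mathbb E\,\ell(g(Q),\tilde Y).$$

*Proof.* The expectation on the right is a finite combination of the nonnegative numbers $-\log g_k(z)$. Compare coefficients. ∎

## C Calibration Analysis

### C.1 Passing to a Limit

Let $(p_n)$ be stable and trained. Pass to a subsequence along which $\mathcal C(p_n)$ tends to its lower limit and $(p_n(\tilde X),p_n(X),Y,Y',T)$ converges in law to some $(Z,V,Y,Y',T)$. This is possible because the state space is compact.

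In the limit, $(V,Y)$, $Y'$ and $T$ are independent. The open event $\{T<\theta,\ Z_k>\Lambda V_k\}$ is null, and $T$ has no atoms. Hence $Z\le\Lambda V$ on $\{T\le\theta\}$.

Put $S=1-\max_kV_k$ and $u=\mathbb ES$. By (1), it suffices to bound $u$ from below. Put $s=1-\max_kZ_k$, and let $W$ be the mass of $\tilde Y$ outside the first maximizing coordinate of $Z$. Split the sample space into
$$E_0=\{Y=Y'\},\qquad E_1=\{Y\ne Y',\,T\le\theta\},\qquad E_2=\{Y\ne Y',\,T>\theta\}.$$
Then $\Pr(E_0\cup E_1)=\mu$, and $W\ge T$ on $E_1\cup E_2$.

For nonnegative, convex, nonincreasing functions $F$ and $F_t$, we have
$$\mathbb E[TF(s);E_1]\ge b\,F(\Lambda u),\tag{2}$$
$$\mathbb E[F_T(Z_{Y'});T\le\theta]\ge\tfrac{K-1}{K}\,\mathbb E\big[F_T\big(\tfrac{\Lambda u}{K-1}\big);T\le\theta\big].\tag{3}$$
For (2), use $s\le\Lambda S$ on $E_1$, the identity $\mathbb E[T1_{E_1}\mid V,Y]=b$, and Jensen's inequality. For (3), use $Z_{Y'}\le\Lambda V_{Y'}$ and discard the event that $Y'$ is the first maximizing coordinate of $V$. Then apply Jensen's inequality over the other $K-1$ coordinates and over $V$.

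### C.2 Bound for $L$

For a fixed head $g$, each objective satisfies
$$L(p)\le J(p),\qquad J(g\circ p)\le L(g\circ p)+C_g\,\rho\operatorname{Lip}(p),$$
where the last term is absent for $J=L$. Under either hypothesis of Theorem 3.1(1), lower semicontinuity therefore gives $\mathbb E\ell(Z,\tilde Y)\le\mathbb E\ell(g(Z),\tilde Y)$ for every head.

Let $\bar Y=\mathbb E[\tilde Y\mid Z]$. Approximate $(1-\gamma)\bar Y+\gamma\mathbf 1/K$ in probability by $g(Z)$, using heads with entries at least $\gamma/K$, and let $\gamma\to0$. This gives $\mathbb E\,\mathrm{KL}(\bar Y\|Z)\le0$, so $\bar Y=Z$. In particular $\mathbb E[W\mid Z]=s$, and for $\gamma>0$,
$$\mathbb E\Big[\frac{W-s}{s+\gamma}\,1\{s\le\theta\}\Big]=0 .$$
The integrand is at least $-1$ on $E_0$ and at least $0$ on $E_2$. On $E_1$ it is at least $T/(s+\gamma)-1$; this also holds when $s>\theta$, since that expression is then negative. By (2), $b/(\Lambda u+\gamma)\le\mu$. Letting $\gamma\to0$ proves Theorem 3.1(1). ∎

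### C.3 Bound for $R_\rho$ with Two Classes

Let $g$ clip the first coordinate to $[\varepsilon_0,1-\varepsilon_0]$. Where clipping changes $p(x)$, the map $g\circ p$ is locally constant. Elsewhere the prediction is unchanged and its slope does not increase. As the prediction is a single scalar, clipping does not increase the slope of the loss for any label.

Hence $L(p_n)\le L(g\circ p_n)+o(1)$. In the limit $\mathbb EB\le0$, where
$$B=\ell(Z,\tilde Y)-\ell(g(Z),\tilde Y)=1\{s<\varepsilon_0\}\Big[W\log\frac{\varepsilon_0}{s}+(1-W)\log\frac{1-\varepsilon_0}{1-s}\Big].$$
On $E_2$ we have $W>\varepsilon_0$, so $B\ge0$. Everywhere,
$$B\ge W\log_+(\varepsilon_0/s)+(1-W)\log(1-\varepsilon_0),$$
and the right side increases with $W$. Use $W\ge0$ on $E_0$ and $W\ge T$ on $E_1$. Then (2) gives
$$b\log_+\frac{\varepsilon_0}{\Lambda u}\le(\mu-b)\log\frac1{1-\varepsilon_0}=\mu(1-\varepsilon_0)\log\frac1{1-\varepsilon_0}\le\mu\varepsilon_0=b .$$
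This proves Theorem 3.1(2). ∎

### C.4 Bound for $D_\rho$

The key step adapts the first-order optimality argument for mixtures (Li, 1999; van Erven et al., 2015) to a robust objective.

**Lemma C.1.** *For a $D_\rho$-trained sequence, $\mathbb E\,e^{\ell(Z,\tilde Y)}\le K$.*

*Proof.* For $0<\gamma<1$, let $g_\gamma(z)=(1-\gamma)z+\gamma\mathbf 1/K$ and $\psi(x)=\log(1-\gamma+\gamma e^x/K)$. Both $\psi(x)$ and $x-\psi(x)$ are increasing. The geometric mean $e^{-\ell(z,y)}=\prod_kz_k^{y_k}$ is concave in $z$, so
$$\ell(g_\gamma(z),y)\le\ell(z,y)-\psi(\ell(z,y)).$$

Fix $p$ with $D_\rho(p)<\infty$ and a feasible $\delta$. Let $\ell^0$ and $\ell^\delta$ be the losses of $p$ before and after the perturbation. Setting $\delta$ to zero where $\ell^\delta<\ell^0$ keeps it feasible and produces the loss $\ell^*=\max(\ell^0,\ell^\delta)$. Therefore
$$\mathbb E\,\ell(g_\gamma(p(\tilde X+\delta)),\tilde Y)\le\mathbb E[\ell^*-\psi(\ell^*)]\le D_\rho(p)-\mathbb E\psi(\ell^0).$$
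Taking the supremum over $\delta$ gives $\mathbb E\psi(\ell^0)\le D_\rho(p)-D_\rho(g_\gamma\circ p)$.

By training and lower semicontinuity, $\mathbb E\psi(\ell(Z,\tilde Y))\le0$. This remains true if $e^\ell$ is replaced by $\min(e^\ell,M)$. Divide by $\gamma$ and let $\gamma\to0$ to get $\mathbb E\min(e^\ell,M)\le K$. Then let $M\to\infty$. ∎

Since $e^{\ell(Z,\tilde Y)}\ge Z_{Y'}^{-T}$, inequality (3) with $F_t(z)=z^{-t}$ shows that $u>0$ and
$$\mathbb E\big[(K/(\Lambda u))^T;T\le\theta\big]\le4K .$$
Put $H=\theta\log(K/(\Lambda u))$. We may assume $H\ge0$, since otherwise the claim is trivial. Lemma B.2 gives $e^H/(1+H)\le4N/c_1$. As $1+H\le2e^{H/2}$ and $N\ge2$, it follows that $1+H=O(\log N)$. Hence $e^H\le CN\log N$, which is Theorem 3.3(1).

For Remark 3.4, include the sampled class in the weak limit. Its conditional law given the other variables is still $\tilde Y$. The proof of Lemma C.1 now yields $\mathbb E\sum_k\tilde Y_k/Z_k\le K$, with an arithmetic mean in place of the geometric one. Inequality (3) with $F_t(z)=t/z$ gives $b(K-1)/(\Lambda u)\le K$, so $u\ge b/(2\Lambda)$. ∎

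### C.5 Bound for $R_\rho$ with More Classes

Comparison with the uniform head gives $\mathbb E\ell(Z,\tilde Y)\le\log K$. Inequality (3) with $F_t(z)=t\log_+(1/z)$ then proves the first claim of Theorem 3.5(1).

If $\Lambda=1$, then $Z=V$ on $\{T\le\theta\}$. We have $V_Y\le1-S$ and
$$\frac1K\sum_k\log\frac1{V_k}\ge\frac1K\log\frac1{1-S}+\frac{K-1}K\log\frac{K-1}S .$$
On $E_2$ the loss is at least $h_2(T)$. Together these give $\log K\ge\mathbb E\Psi(S)\ge\Psi(u)$, so $u\ge\varepsilon_1$. ∎

### C.6 Bound for Lipschitz Networks

Under the hypotheses of Corollary 3.6, each log-probability is $2G$-Lipschitz. So $p_n$ is $(\theta,e^{2G\theta})$-stable for every $\theta$. Apply Theorems 3.1, 3.3 and 3.5 with $\theta=1/G$, $\theta=\frac12\sqrt{(\log G)/G}$ and $\theta=\frac12G^{-1/(2+a)}$, respectively. ∎

## D Constructions

### D.1 Proof of Proposition 3.2

A head can assign arbitrary values in $\Delta^\circ$ to the $K+1$ features. The event $\phi(\tilde X)=e_k$ has probability $\mu/K$ and carries label mass $b/K$ outside class $k$. Its mean label is $v^k_{\varepsilon_0}$, which proves part 1.

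For part 2, the adversary can move every blend with $Y\ne Y'$ to the reject region. It is already there if $T>\theta$, and otherwise it suffices to raise $T$ by $\theta$. These blends have uniform mean label, so every head satisfies
$$D_\rho(g\circ\phi)\ge\frac{K-1}K\log K+\frac1{K^2}\sum_k\log\frac1{g_k(e_k)} .$$

Now take the head with $e_k\mapsto v^k_\varepsilon$ and $\mathbf 1/K\mapsto\mathbf 1/K$. Since $\theta<1/4$, the only prototype ball that a blend with $Y\ne Y'$ can reach is that of $Y$, and only if $T\le2\theta$. Its loss there is at most $h(2\theta)\le\log K$. A blend with $Y=Y'$ cannot leave its ball. So this head attains equality above, and every optimal head has
$$\frac1K\sum_k\log\frac1{g_k(e_k)}\le\log\frac1{1-\varepsilon}.$$
Each term of the sum is at most $2K\varepsilon<\log2$, so there are no errors. Jensen's inequality gives $\mathrm{ECE}\le\varepsilon$. ∎

### D.2 Data for the Extremal Examples

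Let $P_\nu$ be uniform on $\nu K$ points of the curve $(t,t^2,t^3)$ in $\mathbb R^3\times\{0\}\subset\mathbb R^4$, with $\nu$ points per class. We call these points *atoms*. No four are coplanar, so the segments joining them meet only at endpoints. Let $\mathcal G$ be the union of the segments. Almost surely, $\tilde X$ determines $\tilde Y$, and it determines $(X,X',T)$ unless $X=X'$.

The *core* of an atom $x$ is the union, over atoms $x'$, of $\{(1-t)x+tx':0\le t\le\theta\}$. The cores are disjoint and compact. A map that is constant on each core is $\theta$-invariant.

Rescaling the inputs rescales $\rho$ in both robust objectives, so it suffices to build each example for some $\rho>0$. Our features take values in a compact convex subset of $\Delta^\circ$, so $\phi$ itself has the form $g\circ\phi$.

### D.3 Proof of Theorem 3.3(2)

We build a calibrated forecast whose loss dominates that of a very confident predictor, and then let the adversary reach it. This follows the saddle-point view of Grünwald and Dawid (2004).

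Take $\nu=2$, $\varepsilon=K(cN\log N)^{-1/\theta}$ and $v^i=v^i_\varepsilon$. The constant $c\le1$ is chosen below, and $N_0$ is then chosen so that $c\log N_0\ge2$. Since $1/\theta>2$ and $N\ge K$, we have $K\varepsilon\le1/4$. Lemma B.2 with $H=\log(cN\log N)\ge\log N$ gives
$$M:=\mathbb E[e^{h(T)};T\le\theta]\le2C_1cK .$$
Put $\Gamma=1$ if $K\ge4$, and $\Gamma=e^{2\theta h(\theta)}$ if $K\le3$. In the second case $\Gamma\le(2N^2)^{2\theta}$ and $N\le3/(c_1\theta^a)$. So $\Gamma\le C_2$ in both cases, with $C_2$ depending only on $a$.

**Step 1: a calibrated forecast with large loss.** Consider blends with $X\ne X'$. For $l\ge1$, call a blend a *target of level $l$* if
$$Y\ne Y',\qquad T\le\theta,\qquad 2^{l-1}K<e^{h(T)}\le2^lK .$$
Let $\tau_l$ be the probability of this event. Only finitely many $\tau_l$ are nonzero, and $\sum_l2^l\tau_l\le2M/K\le4C_1c$.

Define an event $F$, disjoint from the targets, as follows.

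- For $K\ge3$: $Y\ne Y'$, and either $T>\theta$ or $e^{h(T)}\le K/2$.
- For $K=2$: $X\ne X'$, $Y=Y'$ and $T>\theta$.

In the first case $\Pr(F)\ge\frac23(1-2M/K)$ by Markov's inequality. In the second, $\Pr(F)=(1-m)/4\ge(1-M)/4$. So $\Pr(F)\ge1/8$ for small $c$.

Using independent randomness, make each blend in $F$ a *filler of level $l$* with probability $3\Gamma2^l\tau_l/\Pr(F)$. These probabilities sum to at most $96C_1C_2c$, which is at most 1 for small $c$.

Let $\kappa=\lfloor K/2\rfloor$. Each target or filler draws a set $A\subset[K]$ of size $\kappa$.

- A filler draws uniformly among the sets disjoint from $\{Y,Y'\}$.
- A target draws uniformly among the sets containing $\{Y,Y'\}$ if $K\ge4$, and takes $A=\{Y\}$ if $K\le3$.

Group these blends into cells by $(l,A)$. The remaining blends with $X\ne X'$ form one last cell. Let $Q$ be the mean of $\tilde Y$ over the cell containing the blend, and put $Q=v^Y$ on $\{X=X'\}$.

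The construction is symmetric in the classes. So $Q$ is uniform on the last cell, and on cell $(l,A)$ its entries are constant on $A$ and on $A^c$. Targets make up a fraction $1/(1+3\Gamma2^l)$ of that cell, and only they have label mass in $A$. Since $3\kappa\ge K$,
$$0<Q_i\le\frac1{\Gamma2^lK}\quad(i\in A),\qquad 0<Q_i\le\frac2K\quad(i\notin A).$$

We claim that
$$\ell(Q,\tilde Y)\ge\ell(v^Y,\tilde Y)\quad\text{on }\{T\le\theta\}.\tag{4}$$
This is an equality when $X=X'$. The other cases are as follows.

- A target with $K\ge4$ has loss at least $\log(2^lK)\ge h(T)$.
- A target with $K\le3$ has loss at least $(1-\theta)\log(\Gamma2^lK)\ge(1-\theta)(1+2\theta)h(T)\ge h(T)$.
- A filler with $T\le\theta$ has loss at least $\log(K/2)\ge h(T)$.
- On the last cell, the left side of (4) is $\log K$ and the right side is at most $\log K$.

On each cell the mean label minimizes cross-entropy. Also $\Pr(X=X')=1/(2K)$. So every head satisfies
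$$\mathbb E\ell(g(Q),\tilde Y)-\mathbb E\ell(Q,\tilde Y)\ge\frac1{2K}\Big[\frac1K\sum_i\log\frac1{g_i(v^i)}-\log\frac1{1-\varepsilon}\Big].\tag{5}$$

**Step 2: removing the randomness.** Generate the random choices from one uniform variable $U$. We can arrange that, for each pair of atoms, $Q$ is constant on each of finitely many rectangles in $(T,U)$.

Replace $U$ by the fractional part of $nT$. This defines a step function $f_n$ on $\mathcal G$ that still satisfies (4). The Riemann–Lebesgue lemma for periodic functions gives
$$\mathbb E[\tilde Y_k;f_n(\tilde X)=z]\to\mathbb E[\tilde Y_k;Q=z].$$
Let $f_n^0$ equal $v^i$ on the cores of class $i$, and equal $f_n$ elsewhere. By (4), the loss of $f_n^0$ is almost surely at most that of $f_n$.

**Step 3: the features.** Call a point of $\mathcal G$ *good* if it is an atom, or if it lies outside small open neighborhoods of the atoms, the ends of the cores and the breakpoints of $f_n$. Choose the neighborhoods so that $\tilde X$ is good with probability at least $1-1/n$.

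The good set is a finite union of disjoint compact pieces. Each piece lies inside one core or is disjoint from all cores. Let $\mathcal Z$ be the convex hull of the values of $Q$. For small $\zeta>0$ there are therefore Lipschitz maps $\bar f^0,\bar f:\mathbb R^3\to\mathcal Z$ with these properties:

- On the $\zeta$-ball around each good point $x$, they equal $f^0_n(x)$ and $f_n(x)$, respectively.
- On the cores, $\bar f^0=f_n^0$.

Put $\rho=\zeta/n$ and
$$\phi(x,x_4)=(1-\chi)\bar f^0(x)+\chi\bar f(x),\qquad\chi=\min(1,|x_4|/\rho).$$
This map is Lipschitz and $\theta$-invariant.

Any feasible $\delta$ has $\Pr(\|\delta\|>\zeta)\le1/n$. So with probability at least $1-2/n$, the value $\phi(\tilde X+\delta)$ is a convex combination of $f_n^0(\tilde X)$ and $f_n(\tilde X)$. The loss is convex and bounded on $\mathcal Z$, which gives
$$D_\rho(\phi)\le\mathbb E\ell(Q,\tilde Y)+o(1).$$
Conversely, the perturbation $\delta=(0,0,0,\rho)$ and Lemma B.3 give, uniformly in $g$,
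$$D_\rho(g\circ\phi)\ge(1-o(1))\,\mathbb E\ell(g(Q),\tilde Y).$$

For a head within $1/n$ of the infimum, the left side of (5) is thus at most $o(1)$. For a large fixed $n$, all such heads satisfy $\frac1K\sum_i\log(1/g_i(v^i))\le2\varepsilon$. Since $2K\varepsilon<\log2$, they have zero error and $\mathrm{ECE}\le2\varepsilon$. Halving $c$ absorbs the factor 2. ∎

### D.4 Proof of Theorem 3.5(2)

With at least three classes, a prediction can move along a level set of the loss at no cost in the penalty. We use such motions to make every useful head close to the identity.

A *link* is a triple $(y,z,z')$ with $z,z'\in\Delta^\circ$, $\ell(z,y)=\ell(z',y)$ and
$$y=(1-t)e_i+te_j,\qquad i\ne j,\quad\theta<t<1/2 .$$
The *defect* of a map $g$ on this link is $|e^{-\ell(g(z),y)}-e^{-\ell(g(z'),y)}|$. The next lemma is a version of the classical rigidity of three families of parallel lines.

**Lemma D.1.** *Let $K\ge3$, and let $g:\Delta^\circ\to\Delta$ be any map with zero defect on every link. If no product $g_ig_j$ with $i\neq j$ vanishes identically, then $g$ is constant or the identity.*

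*Proof.* Fix $i\ne j$. Since $K\ge3$, the point $\xi=(\log z_i,\log z_j)$ ranges over the open convex set $\Omega=\{e^{\xi_1}+e^{\xi_2}<1\}$. Put $\pi_t(\xi)=(1-t)\xi_1+t\xi_2$. For $t\in(\theta,1/2)$, the hypothesis says that
$$(1-t)\log g_i(z)+t\log g_j(z)=F_t(\pi_t(\xi))$$
for some $F_t$ with values in $[-\infty,0]$.

Whether $g_ig_j>0$ therefore depends only on $\xi$, and does not change along lines in two different directions. So this property is locally constant on $\Omega$, and it holds everywhere. Thus every $F_t$ is finite.

Take $t_1<t_2$ in $(\theta,1/2)$, with midpoint $t_0$. On the open convex set $(\pi_{t_1},\pi_{t_2})(\Omega)$,
$$F_{t_1}(\alpha)+F_{t_2}(\beta)=2F_{t_0}\big((\alpha+\beta)/2\big).$$
By Lemma B.1 and the bound $F_t\le0$, the functions $F_{t_1}$ and $F_{t_2}$ are affine with a common slope $\sigma$. Solving the two linear equations gives $g_i=k_iz_i^\sigma$ and $g_j=k_jz_j^\sigma$, with constants $k_i,k_j>0$.

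Pairs sharing an index have the same $\sigma$, so $\sum_ik_iz_i^\sigma=1$ on $\Delta^\circ$. The left side is strictly convex or strictly concave unless $\sigma\in\{0,1\}$. If $\sigma=0$, then $g$ is constant. If $\sigma=1$, then every $k_i$ equals 1. ∎

**Step 1: the predictor to be selected.** Shrink $\eta$ so that $2\eta<1-u-u/(K-1)$. Let $p^0:\mathcal G\to\Delta^\circ$ be a step function that equals $v^i_u$ on the cores of class $i$ and is coordinatewise at least $(1-\gamma)\tilde Y$ elsewhere. Then
$$L(p^0)\le\Psi(u)+\frac1{\nu K}\log\frac1{1-u}+\log\frac1{1-\gamma}.$$
Since $\Psi(u)<\log K$, we can fix $\nu$ and $\gamma$ with $L(p^0)<\log K$.

**Step 2: finitely many links suffice.** We claim that there are a finite set $\mathcal S$ of links and $\zeta>0$ with the following property. If $g$ has defect at most $\zeta$ on $\mathcal S$ and $L(g\circ p^0)\le L(p^0)+\zeta$, then
$$\max_i\|g(v^i_u)-v^i_u\|_\infty<\eta.\tag{6}$$

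Suppose not. The space of all maps $\Delta^\circ\to\Delta$ is compact in the product topology. For each $(\mathcal S,\zeta)$ the counterexamples form a nonempty closed set, and these sets have the finite intersection property. So some $g$ violates (6), has zero defect on all links, and has $L(g\circ p^0)\le L(p^0)<\log K$.

Because this loss is finite, no product $g_ig_j$ vanishes identically. By Lemma D.1, $g$ is constant. But constant predictors have loss at least $\log K$, a contradiction.

**Step 3: enforcing the links.** For each link in $\mathcal S$, join $z$ to $z'$ by a smooth path in $\Delta^\circ$ on which $\ell(\cdot,y)$ is constant. To do this, interpolate linearly both $(\log z_i,\log z_j)$ and the conditional distribution of the other classes.

We use a large parameter $A$, a small width $w$, and $n=\lceil A/\rho\rceil$. Below, $C$ denotes constants independent of $A$, $w$, $\rho$ and $g$.

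Give each link its own closed subsegment $I$ of an edge from class $i$ to class $j$. Choose these subsegments disjoint, each covering a $T$-interval of length $w$ inside $(\theta,1/2)$ and within $Cw$ of the link's $t$. Define $\phi$ on $\mathcal G$ as follows.

- On $I$, it runs along the link's path and back $n$ times at constant speed.
- On the cores, and on all of $\mathcal G$ outside a set of probability at most $Cw$, it equals $p^0$.
- In the remaining gaps, next to the sets $I$ and the breakpoints of $p^0$, it interpolates linearly.

Since $\phi$ is constant near each atom, nearest-point projection extends it to a Lipschitz map on a small closed neighborhood of $\mathcal G$. Extend it from there to $\mathbb R^4$. Slopes on $\mathcal G$ then equal slopes along the edges, and $\phi$ is $\theta$-invariant.

*The penalty of $\phi$ is small.* Off the sets $I$, the slope of the loss is at most a number $B_w$ independent of $n$. On $I$, the map $\phi$ has speed at most $Cn/w$, and $\ell(\phi,y)$ is constant. The actual label is within $Cw$ of $y$, and the loss is linear in the label. So the slope of the loss on $I$ is at most $Cn$ almost everywhere. Hence
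$$R_\rho(\phi)\le L(p^0)+Cw+\rho B_w+C(A+\rho)w^{1/q}.\tag{7}$$

*Defects are expensive.* Let $g$ be a head with $R_\rho(g\circ\phi)\le\log K+1$. Parametrize the points and labels of $I$ as $(x_T,y_T)$. Let $l(T)=\ell(g(\phi(x_T)),y_T)$, and let $\omega(T)$ be the input slope of this loss.

Both label weights exceed $\theta$, so differentiating the label contributes at most $l/\theta$ to $|l'|$. Therefore, almost everywhere,
$$|(e^{-l})'|\le e^{-l}(C\omega+l/\theta)\le C\omega+1/\theta .$$
The same estimate shows that $T\mapsto e^{-\ell(z'',y_T)}$ is $(1/\theta)$-Lipschitz on this interval for every $z''\in\Delta^\circ$. So each of the $2n$ passes changes $e^{-l}$ by at least the defect minus $Cw$.

The density of $T$ is bounded below on $[\theta,1/2]$, so $\int_I\omega\,dT\le CR_\rho(g\circ\phi)/\rho\le C/\rho$. Summing over the passes gives
$$\text{defect of }g\le C/A+Cw.\tag{8}$$

*Conclusion.* Lemma B.3 gives $L(g\circ p^0)\le(1+o(1))R_\rho(g\circ\phi)$ as $w\to0$, uniformly in $g$ and $n$. Choose $A$ large, then $w$ small, then $\rho$ small. By (7) and (8), every head within $w$ of the infimum meets both hypotheses of Step 2, and so satisfies (6). It therefore has zero error and $|\mathrm{ECE}-u|<\eta$. ∎
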